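# Robust Block Preconditioners for Biot's Model without Stabilization: Meshes on Which $\mathbb P_1$–$\mathbb P_1$ Is Inf-Sup Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equal-order $\mathbb P_1$–$\mathbb P_1$ discretization of Biot's model is normally used with a pressure stabilization, and the analysis of its standard block preconditioners relies on that term. We show that a suitable mesh can replace it. Consider sufficiently fine quasi-uniform triangulations of a polygon that have no separating triangles and satisfy a local condition at the boundary. We prove that $\mathbb P_1$–$\mathbb P_1$ can be made uniformly inf-sup stable, by moving the interior vertices an arbitrarily small fixed fraction of the mesh size, if and only if no large patch has a set of vertices meeting each triangle exactly once. The stability constant is not explicit. In every dimension $d\ge2$, we also obtain uniform stability from any shape-regular mesh by inserting three points in each simplex. On these meshes, the block diagonal and fixed-stress preconditioners are robust without stabilization.

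## 1 Introduction

The consolidation of a homogeneous, isotropic, saturated porous medium is described by Biot's equations [3],

$$
-\operatorname{div}\big(2\mu\,\varepsilon(\mathbf u)+\lambda(\operatorname{div}\mathbf u)I\big)+\alpha\nabla p=\mathbf g,\qquad
-\alpha\operatorname{div}\partial_t\mathbf u+\operatorname{div}(K\nabla p)=f\quad\text{in }\Omega .
$$

The unknowns are the displacement $\mathbf u$ and the pore pressure $p$, and $\varepsilon(\mathbf u)$ is the symmetric gradient. The Lamé coefficients $\lambda\ge0$ and $\mu>0$, the Biot–Willis constant $\alpha>0$, and the hydraulic conductivity $K>0$ are constants. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded, connected Lipschitz polytope.

Parameter-robust preconditioners are known for many discretizations of this system, see [2, 8, 14, 21]. The simplest discretization uses continuous piecewise linear functions for both unknowns. It is the textbook example of a pair that violates the inf-sup condition [4], [9, Ch. 53], so a term such as that of Brezzi and Pitkäranta [5] is added [16, 18]. Adler, Gaspar, Hu, Rodrigo, and Zikatanov [1] analyzed block preconditioners for the stabilized scheme. They observed that any positive stabilization constant suffices for their analysis. They also observed that the value zero, which the analysis does not cover, turns their upper triangular preconditioner into the fixed-stress split [13, 22]. This raises the question of whether zero has to be excluded.

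The usual counterexample is a pressure that takes three values on a three-colorable mesh. It says nothing about other meshes. The closest positive result that we know is due to Guillén-González and Rodríguez-Galván [12]. They prove that, on suitably unstructured planar meshes, it is enough to add bubbles to one component of the velocity. Mesh-dependent stability is also familiar for discontinuous pressures [17]. We are not aware of an earlier uniform stability result for $\mathbb P_1$–$\mathbb P_1$ itself.

Our main result, Theorems 3 and 4, determines which planar mesh connectivities can be made stable. It applies to sufficiently fine quasi-uniform triangulations with no separating triangles and with a local condition at the boundary. In this class, a generalization of the three-coloring is the only obstruction that survives a small displacement of the vertices. For example, it is enough that every vertex lie within a bounded number of edges of two adjacent interior vertices of odd degree. No unknowns are added and no bilinear form is changed. Theorem 2 complements this with an explicit stable refinement of any shape-regular mesh in any dimension.

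The proof treats the discrete divergence as the derivative of the element areas with respect to the vertex positions. This is the matrix of volume rigidity. We use the edge contraction lemma of Bulavka, Nevo, and Peled [6], which adapts Whiteley's vertex splitting [23]. Their theorem covers discs with three boundary vertices, while a patch of a mesh has a long boundary. To bridge the gap, we move the extra boundary edges along disjoint paths to places where the continuity of the pressure eliminates them. Disjoint paths play a similar role in the rigidity theory of block and hole frameworks [10].

Section 2 fixes the discretization and relates robustness to the inf-sup constant. Section 3 presents the stable meshes, and Section 4 proves the perturbation theorem. Conclusions are drawn in Section 5.

## 2 Two-Field Formulation

We take the boundary to be clamped and impermeable, and normalize the pressure to have mean zero. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|_1$ for the $H^1$ seminorm, and

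$$a(\mathbf u,\mathbf v)=2\mu(\varepsilon(\mathbf u),\varepsilon(\mathbf v))+\lambda(\operatorname{div}\mathbf u,\operatorname{div}\mathbf v).$$

### 2.1 Finite-Element Method

Let $\mathcal T$ be a conforming simplicial mesh of $\Omega$ with nodal basis $\{\varphi_i\}$. Let $\mathbf V_h\subset H_0^1(\Omega)^d$ and $Q_h\subset H^1(\Omega)\cap L^2_0(\Omega)$ be the piecewise linear spaces on $\mathcal T$. A backward Euler step of size $\tau$, with no stabilization, has the matrix

$$
\mathcal A=\begin{pmatrix}A_{\mathbf u}&\alpha B^T\\ \alpha B&-\tau A_p\end{pmatrix}.
$$

Here $A_{\mathbf u}$, $B$, and $A_p$ represent $a(\mathbf u,\mathbf v)$, $-(\operatorname{div}\mathbf u,q)$, and $(K\nabla p,\nabla q)$. Define

$$
\|q\|_*=\sup_{\mathbf v\in\mathbf V_h}\frac{(\operatorname{div}\mathbf v,q)}{|\mathbf v|_1},\qquad
\beta(\mathcal T)=\inf_{q\in Q_h}\frac{\|q\|_*}{\|q\|},\qquad
|q|_h^2=\sum_{T\in\mathcal T}h_T^2\|\nabla q\|_T^2 .
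$$

We use the weak inf-sup inequality of Verfürth [19, 20]: $\|q\|_*\ge c_1\|q\|-c_2|q|_h$ for all $q\in Q_h$, where $c_1,c_2>0$ depend only on $\Omega$ and the shape regularity. Consequently,

$$
\|q\|_*\ge c\,|q|_h\ \text{ for all } q\in Q_h
\quad\Longrightarrow\quad \beta(\mathcal T)\ge \frac{c\,c_1}{c+c_2}. \tag{1}
$$

### 2.2 Block Preconditioners

Let $\zeta^2=\lambda+2\mu/d$, let $M_p$ be the pressure mass matrix, and set $W=\alpha^2\zeta^{-2}M_p$ and $P=\tau A_p+W$. With the stabilization removed, the diagonal and upper triangular preconditioners of [1] are

$$
\mathcal B_D=\begin{pmatrix}A_{\mathbf u}&0\\0&P\end{pmatrix}^{-1},\qquad
\mathcal B_U=\begin{pmatrix}A_{\mathbf u}&\alpha B^T\\0&P\end{pmatrix}^{-1}.
$$

Let $\widetilde{\mathcal A}$ be $\mathcal A$ with its second row negated. The following standard type of estimate shows that the robustness of $\mathcal B_D$ depends only on $\beta(\mathcal T)$.

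**Theorem 1.** *Let $\beta=\beta(\mathcal T)$. Then*

$$
\frac{d}{2\beta^2}\le\sup_{\lambda,\mu,\alpha,K,\tau}\operatorname{cond}(\mathcal B_D\mathcal A)\le\frac{3d}{\beta^2},
$$

*where both bounds are infinite if $\beta=0$. Moreover, for all parameters and all $m\ge1$,*

$$
\|(I-\widetilde{\mathcal A}\mathcal B_U)^m\|_{\mathcal B_D}\le\sqrt2\,(1-\beta^2/d)^{m-1}.
$$

*Proof.* Put $S=\alpha^2BA_{\mathbf u}^{-1}B^T$ and $\vartheta=\beta^2/d$. From $\zeta^2\|\operatorname{div}\mathbf v\|^2\le a(\mathbf v,\mathbf v)\le d\zeta^2|\mathbf v|_1^2$ we obtain $\vartheta W\le S\le W$. Hence $\vartheta P\le S+\tau A_p\le P$.

Let $\theta\ne1$ be an eigenvalue of $\mathcal B_D\mathcal A$. Normalize its pressure component by $(Pp,p)=1$, and set $b=\tau(A_pp,p)$ and $s=(Sp,p)$. Eliminating the displacement gives $(\theta+b)(\theta-1)=s$. The positive root lies in $[1,(1+\sqrt5)/2]$, and the product of the roots is $-(b+s)\in[-1,-\vartheta]$. This gives the upper bound.

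For the lower bound, take $\lambda=0$ and let $K\to0$. The limiting eigenvalues include both roots of $\theta(\theta-1)=s$ for $s=\lambda_{\min}(W^{-1}S)$. Korn's inequality $a(\mathbf v,\mathbf v)\ge\mu|\mathbf v|_1^2$ gives $s\le2\beta^2/d$. One root is at least $1$, and the other has modulus at most $s$.

Finally,

$$
I-\widetilde{\mathcal A}\mathcal B_U=\begin{pmatrix}0&0\\ \alpha BA_{\mathbf u}^{-1}&I-(S+\tau A_p)P^{-1}\end{pmatrix}.
$$

In the $\mathcal B_D$ norm, the two nonzero blocks are bounded by $1$ and $1-\vartheta$. Taking powers completes the proof. ∎

The last estimate bounds the residuals of the fixed-stress iteration, and therefore those of GMRES in the same norm. The blocks of $\mathcal B_D$ may be replaced by spectrally equivalent ones, as usual [15].

## 3 Stable Meshes for Equal-Order Elements

For a piecewise linear $q$, let $\bar q_T$ be the average of its values at the vertices of $T$. Since $\operatorname{div}\mathbf v$ is piecewise constant, $(\operatorname{div}\mathbf v,q)$ depends only on these averages.

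### 3.1 A Refinement in Any Dimension

To *split* a simplex means to join its barycenter to its vertices. Given a mesh, split every simplex, and then split two of its $d+1$ pieces. We call the result a *three-point refinement*. It has seven triangles or ten tetrahedra per original element.

**Theorem 2.** *Let $d\ge2$, and let $\mathcal T$ be a three-point refinement of a shape-regular mesh of $\Omega$. Then $\beta(\mathcal T)\ge c>0$, where $c$ depends only on $\Omega$ and the shape regularity.*

*Proof.* Let $T$ be an original simplex with pieces $T_0,\dots,T_d$, of which $T_0$ and $T_1$ are split. Suppose that $(\operatorname{div}\mathbf v,q)=0$ for all $\mathbf v\in\mathbf V_h$ supported in $T$. We show that $q$ is constant on $T$.

Let $\varphi$ be the hat function at the barycenter of a split simplex. The $d+1$ vectors $\int\nabla\varphi$, one for each piece, span $\mathbb R^d$ and sum to zero. Their only linear relation therefore has equal coefficients. Testing with the hat functions of $T_0$ and $T_1$ shows that $\bar q$ is constant on $T_0$ and on $T_1$. The hat function of the first split is also piecewise linear on $\mathcal T$, and testing with it shows that $\bar q$ is constant on $T$.

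Each piece of $T_0$ omits exactly one vertex of $T_0$. Equality of the averages thus forces $q$ to take a single value at the vertices of $T_0$. The same holds for $T_1$. The two values agree at the barycenter of $T$, and every vertex of $T$ belongs to $T_0$ or $T_1$. Since $T_2$ is not split, this value is also the common average. Hence $q$ takes it at the two remaining barycenters as well.

By norm equivalence on the reference simplex and the Piola transformation, for every $q\in Q_h$ there is $\mathbf v_T\in\mathbf V_h$, supported in $T$, with

$$(\operatorname{div}\mathbf v_T,q)=h_T^2\|\nabla q\|_T^2,\qquad |\mathbf v_T|_1\le Ch_T\|\nabla q\|_T.$$

Sum over $T$ and apply (1). ∎

*Remark 1.* Degree one is exceptional. For $k\ge2$ and $d\ge2$, the continuous $\mathbb P_k$–$\mathbb P_k$ pair has a spurious mode on every simplicial mesh. In barycentric coordinates $b_i$, the polynomial $\sum_i(b_i-\frac1{d+1})^k$ is homogeneous about the barycenter and nonzero at a vertex, so it has degree exactly $k$. Subtract its $L^2$ projection onto $\mathbb P_{k-1}$. The result is symmetric in the $b_i$, so its copies on all elements form a continuous function. This function is orthogonal to every discrete divergence. Symmetric orthogonal polynomials are used in a related way in [7].

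### 3.2 The Combinatorial Obstruction

From now on $d=2$. A triangulation is *$\varrho$-quasi-uniform* if every triangle has diameter at most $h$ and contains a ball of radius $\varrho h$. The *patch* $\omega_r(a)$ consists of the triangles whose vertices all lie within $r$ edges of the vertex $a$. A *transversal* of a set of triangles is a set of vertices that contains exactly one vertex of each triangle. Define

$$
r(\mathcal T)=\min\{r\in\mathbb N:\ \text{no patch }\omega_r(a)\text{ has a transversal}\},
$$

with $r(\mathcal T)=\infty$ if there is no such $r$. This number depends only on the connectivity. Each color class of a three-coloring is a transversal.

**Theorem 3.** *Every $\varrho$-quasi-uniform triangulation of $\Omega$ satisfies $\beta(\mathcal T)\le C/r(\mathcal T)$, with $C=C(\Omega,\varrho)$.*

*Proof.* Since $\beta\le1$, it suffices to prove $\beta\le C/r$ whenever $r\ge4$ and some $\omega_r(a)$ has a transversal $Z$. Let $\ell_i$ be the graph distance from $a$ to $i$, and define $q$ by

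$$q_i=\big(\mathbf 1_Z(i)-\tfrac13\big)\max\{0,\,1-\ell_i/r\}.$$

Then $q$ vanishes outside $\omega_r(a)$, and $|\bar q_T|\le1/r$ for every $T$. On each triangle of $\omega_{r/2}(a)$, the oscillation of $q$ is at least $1/2$. After subtracting the mean of $q$, we get

$$\|q\|_*^2\le Ch^2r^{-2}\,\#\omega_r(a),\qquad \|q\|^2\ge ch^2\,\#\omega_{r/2}(a).$$

Both cardinalities are comparable to $\min\{r^2,h^{-2}\}$. ∎

### 3.3 Stability by Moving the Vertices

We prove the converse under two assumptions.

* **(A1)** Every cycle of three edges bounds a triangle of $\mathcal T$.
* **(A2)** No interior edge has both ends on $\partial\Omega$. Every interior vertex has at most two neighbors on $\partial\Omega$. If it has two, they are the ends of a boundary edge and form a triangle of $\mathcal T$ with it.

A cycle of three edges that does not bound a triangle is called a *separating triangle*. At least two elements meet in each of its corners, so (A1) holds if all angles exceed $30^\circ$. Some boundary condition is needed, since a vertex with no interior neighbor at a corner of $\Omega$ carries a spurious mode. We do not claim that (A2) is the weakest one.

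**Theorem 4.** *Fix $\Omega$, $\varrho$, and $r$. There is $h_0>0$, and for every sufficiently small $\epsilon>0$ there is $\beta_0>0$, with the following property. Let $\mathcal T$ be a $\varrho$-quasi-uniform triangulation of $\Omega$ that satisfies (A1), (A2), $h\le h_0$, and $r(\mathcal T)\le r$. Then its interior vertices can be moved by at most $\epsilon h$ so that the resulting triangulation $\mathcal T'$ satisfies*

$$\beta(\mathcal T')\ge\beta_0 .$$

*For fixed $\Omega,\varrho,r$, the displacements can be computed with a number of arithmetic operations linear in the number of vertices. Moreover, $\beta(\mathcal T')>0$ for almost every displacement of size at most $\epsilon h$.*

The proof is given in Section 4. Theorems 1, 3, and 4 together give the classification.

**Corollary 1.** *Let $\{\mathcal T_h\}$ be a quasi-uniform family of triangulations of $\Omega$ satisfying (A1) and (A2). The following are equivalent as $h\to0$.*

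1. *The numbers $r(\mathcal T_h)$ remain bounded.*
2. *For every small $\epsilon>0$, moving the interior vertices by at most $\epsilon h$ can make $\mathbb P_1$–$\mathbb P_1$ uniformly inf-sup stable.*
3. *On some quasi-uniform family of triangulations of $\Omega$ with the same connectivity, $\operatorname{cond}(\mathcal B_D\mathcal A)$ remains bounded uniformly in $\tau$ and the physical parameters.*

*Remark 2.* A parity argument, familiar from coloring theory [11], gives a simple test. Suppose that the star of an interior vertex $c$ has a transversal that omits $c$. The transversal then alternates around $c$, so $c$ has even degree. Hence a patch that contains the stars of two adjacent interior vertices of odd degree has no transversal. If every vertex is within $\ell$ edges of such a pair, then $r(\mathcal T)\le\ell+2$.

For example, take the equilateral mesh of a regular hexagon. Replace the interior neighbor of each corner by two vertices, both adjacent to that corner and each of degree five. Then (A1) and (A2) hold, but $r(\mathcal T)\ge c/h$, so no quasi-uniform placement of the vertices is stable. Now flip one edge near each point of an interior grid of spacing $\ell h$, where $\ell$ is any large fixed number. Each flip creates adjacent vertices of degrees five and seven, and Theorem 4 applies.

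## 4 Proof of the Perturbation Theorem

We first construct macroelements of bounded size that have no spurious modes for some position of their vertices. This is a question of rank, so we may use positions in which many vertices coincide. We then choose one small displacement that serves all macroelements at once.

Throughout this section, lengths are measured in units of $h$, and $\mathcal T$ satisfies the hypotheses of Theorem 4.

### 4.1 Degenerate Placements

A *disc* is an oriented simplicial complex homeomorphic to a closed disc. A *placement* $x$ assigns an arbitrary point $x_i\in\mathbb R^2$ to each vertex. Let $\operatorname{area}_T(x)$ be the signed area of $T$. For a function $s$ on the triangles and an interior vertex $i$, put

$$
g_i(s,x)=\nabla_{x_i}\sum_T s_T\operatorname{area}_T(x).
$$

The contribution of a triangle is $s_T/2$ times its edge opposite to $i$, rotated by a right angle. Thus $g_i$ is linear in $x$, invariant under translations, and zero for constant $s$. For an actual mesh,

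$$
g_i(\bar q,x)=\int_\Omega q\,\nabla\varphi_i. \tag{2}
$$

Let $L$ be a linear space of functions on the triangles of a disc $N$, containing the constants. We call $N$ *resolved* if, for some placement, the only $s\in L$ with $g_i(s,x)=0$ at all interior vertices are the constants. This is a maximal rank condition, so it then holds for an open dense set of placements. When the triangles of another disc are identified with some of those of $N$, we restrict $L$ to them.

Parts (a) and (b) of the next lemma are versions of [6, Lemma 3.1 and Corollary 1.3].

**Lemma 1.**

*(a) Let $ab$ be an edge of $N$ that lies in no separating triangle, with $b$ interior. If the contracted disc $N/ab$ is resolved, then so is $N$.*

*(b) A disc with three boundary vertices is resolved, for every $L$.*

*(c) Let $\phi:N\to N^*$ be a simplicial map of discs that is an isomorphism between their boundaries. Assume that the preimage of each vertex is connected, and that each triangle of $N^*$ is the image of exactly one triangle of $N$. If $N^*$ is resolved, then so is $N$.*

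*Proof.* (a) Let $abc$ and $abc'$ be the triangles on $ab$. The only common neighbors of $a$ and $b$ are $c$ and $c'$, so $N/ab$ is a disc. Choose a resolving placement of it in which $x_a,x_c,x_{c'}$ are not collinear, and set $x_b=x_a$.

Suppose that $s\in L$ satisfies the equations on $N$. The areas of $abc$ and $abc'$ vanish identically when $x_a=x_b$. By the chain rule, $s$ satisfies the equations on $N/ab$. After subtracting a constant, $s$ therefore vanishes except on these two triangles. The equation at $b$ becomes

$$s_{abc}(x_c-x_a)=s_{abc'}(x_{c'}-x_a),$$

so both remaining values vanish.

For (b) and (c) we use one observation. If a vertex $e$ lies inside a separating triangle, then any separating triangle through $e$ encloses fewer elements.

(b) If $N$ has interior vertices, then $\partial N$ is a separating triangle. Choose a separating triangle that encloses the fewest elements, and a vertex inside it. Part (a) applies to any edge at this vertex. Induction reduces $N$ to one triangle.

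(c) Call an edge *collapsed* if $\phi$ identifies its ends. Such an edge has an interior end. If there is none, then $\phi$ is an isomorphism. Otherwise, it suffices to find a collapsed edge in no separating triangle. Indeed, $\phi$ factors through its contraction with the same properties, and we conclude by (a) and induction.

Suppose that every collapsed edge lies in a separating triangle. Among separating triangles with a collapsed edge, choose one that bounds a smallest disc $\Delta$. The image of the chain $\partial\Delta$ is zero. The image of $\Delta$ is thus a 2-cycle in a disc, and so it is zero. Since preimages of triangles are unique, no triangle of $\Delta$ is mapped onto a triangle.

Let $e$ be an interior vertex of $\Delta$. A triangle of $N^*$ at $\phi(e)$ has its preimage outside $\Delta$, so $e$ is not the only preimage of $\phi(e)$. By connectedness, there is a collapsed edge at $e$. A separating triangle through this edge contradicts the choice of $\Delta$. ∎

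The continuity of the pressure enters through the following lemma.

**Lemma 2.** *Let $I$ be a connected set of interior vertices of $\mathcal T$, and let $\mathcal F$ be a set of triangles, each having a vertex in $I$. Assume that $\mathcal F$ contains a patch $\omega_r(a)$ and every triangle with at least two vertices in $I$. Assume also that the triangles of $\mathcal F$ around each $c\in I$ are consecutive. If $\bar q$ is constant on $\mathcal F$, then $q$ is constant on the vertices of $\mathcal F$.*

*Proof.* The assumptions imply that $\mathcal F$ is connected through shared edges. Two triangles with a shared edge and equal averages carry the same multiset of three nodal values. Hence all triangles of $\mathcal F$ carry the same multiset. If its entries are not all equal, one of them occurs exactly once. The vertices with that value form a transversal of $\omega_r(a)$, contrary to $r(\mathcal T)\le r$. ∎

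### 4.2 Discs with Few Bad Edges

A *chord* of a disc is an interior edge with both ends on the boundary. In a disc without chords, other than a single triangle, every triangle has an interior vertex. The interior vertices are also connected, because the triangles are connected through interior edges and each such edge has an interior end.

The *apex* of a boundary edge is the third vertex of its triangle. We call a disc *regular* if it has no chords, has at least two interior vertices, and has the following property. For each interior vertex $c$, its neighbors on the boundary, if any, are the vertices of a boundary path whose edges all have apex $c$. This path is the *fan* of $c$. The fans partition the boundary edges. A boundary edge is *good* if it is the only edge of its fan, and *bad* otherwise.

**Lemma 3.** *Let $E$ be a set of boundary edges of a regular disc $D$, and suppose that at least three fans contain an edge not in $E$. Contracting the edges of $E$ gives a regular disc $D/E$ with the same interior vertices. Its triangles are those of $D$ with no edge in $E$.*

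*Proof.* Contract one edge $jj'\in E$ at a time. The boundary has at least four edges and there are no chords, so $j$ and $j'$ have no common boundary neighbor. If they had a common interior neighbor other than the apex, its fan would contain every other boundary edge. This is excluded. The apex is therefore their only common neighbor, and the contraction is a disc. It has no chords, and its fans are the images of the old ones. ∎

Let $U(o,R)$ be the open ball in $\overline\Omega$ for the intrinsic distance. It is connected. The point of the next lemma is that the number of bad edges does not grow with $R$.

**Lemma 4.** *There is $n_0=n_0(\Omega,\varrho)$ with the following property. Let $R\ge3$, let $h$ be sufficiently small depending on $R$, and let $o\in\overline\Omega$. Then $\mathcal T$ contains a regular disc $M$ with at most $n_0$ bad edges such that*

$$U(o,R)\subset M\subset U(o,n_0R).$$

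*The set $M\cap\partial\Omega$ is empty or is a path contained in two adjacent sides of $\Omega$.*

*Proof.* **An initial disc.** There is a disc $M_0$ in $\mathcal T$ with at most $CR$ boundary edges, with $U(o,3R)\subset M_0\subset U(o,CR)$, and with $M_0\cap\partial\Omega$ of the required form. If $o$ is far from $\partial\Omega$, take a circle about $o$ of radius comparable to $R$. Otherwise, take such a circular arc about a nearby boundary point or corner. The $O(R)$ triangles that meet this curve contain a simple cycle around $o$ in the first case. In the second case, they contain a simple path between the two boundary rays that meets $\partial\Omega$ only at its ends. This cycle or path cuts off $M_0$.

**Admissible discs.** Consider discs $M$ in $\mathcal T$ with $U(o,R)\subset M\subset M_0$ and with $M\cap\partial\Omega$ connected or empty. We call $M$ *admissible* if its boundary is an alternating cyclic concatenation of at most $k_0$ *walls* and equally many *joints*, defined as follows.

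* A wall is a path, possibly a single vertex. It either lies in $\partial\Omega$, or is a consecutive part of a walk of at most $R$ edges that starts outside $U(o,3R)$.
* A joint is a single edge, or a path whose edges have a common apex interior to $M$.

For some $k_0$ independent of $R$, the disc $M_0$ is admissible with single edges as joints. Let $M$ be an admissible disc with the fewest triangles.

Wall vertices not on $\partial\Omega$ lie outside $U(o,2R)$. An inner vertex of a joint belongs to just two triangles of $M$, and its only neighbor off the joint is the apex. Also, $M$ is too large to lie in the star of one vertex.

**Cuts.** Let $\gamma$ be a chord $jj'$ or a path $jcj'$ through an interior vertex $c$. Suppose that it divides $M$ into discs $M'\supset U(o,R)$ and $M''$, and put $\sigma=M''\cap\partial M$. We call $\gamma$ a *cut* if:

* $j$ and $j'$ are wall vertices, not both on $\partial\Omega$;
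* $\sigma$ has at least two edges;
* when $\gamma=jcj'$, all neighbors of $c$ on $\partial M$ lie in $\sigma$.

We claim that *every cut has the form $jcj'$, its path $\sigma$ contains a joint, and all edges of $\sigma$ have apex $c$.*

The set $M\cap\partial\Omega$ is empty or is an arc of $\partial M$ that misses one end of $\sigma$. Hence $M'\cap\partial\Omega$ is connected or empty. Joints outside $\sigma$ remain joints of $M'$, since by the third condition $c$ is not the apex of any of them that has more than one edge.

Suppose that $\sigma$ lies in one wall. This wall is not contained in $\partial\Omega$, and replacing $\sigma$ by $\gamma$ does not lengthen its walk. Then $M'$ is admissible, a contradiction. So $\sigma$ contains a joint. If $\gamma$ is a chord, then $M'$ is again admissible, with $\gamma$ as a joint. So $\gamma=jcj'$.

Consider now the disc $M'\cup\operatorname{star}(c)$. In its boundary, $\sigma$ is replaced by one joint with apex $c$, so the number of joints does not increase. By (A2), $\operatorname{star}(c)\cap\partial\Omega$ is empty, a vertex, or an edge, and it lies in $\sigma$. If this set and $M'\cap\partial\Omega$ are both nonempty, then the connected set $M\cap\partial\Omega$ contains $j$ or $j'$, which belongs to both. Thus $M'\cup\operatorname{star}(c)$ is admissible. By minimality it equals $M$, which proves the claim.

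**Regularity.** A chord would join two wall vertices, not both on $\partial\Omega$ by (A2). It would therefore miss $U(o,R)$ and be a cut. So $M$ has no chords, and since it is not contained in a star, it has at least two interior vertices.

Let $c$ be an interior vertex with at least two neighbors on $\partial M$. If all of them lie on $\partial\Omega$, they form a fan with one edge, by (A2).

Otherwise, $c$ is adjacent to a wall vertex off $\partial\Omega$. To see this, note that if $c$ is adjacent to an inner vertex of a joint, it is adjacent to both ends of that joint. These cannot both lie on $\partial\Omega$, since (A2) would then give $M=\operatorname{star}(c)$.

It follows that $\operatorname{star}(c)$ misses $U(o,R)$. The edges from $c$ to $\partial M$ divide $M$ into sectors, and one sector $M'$ contains $U(o,R)$. Let $cj$ and $cj'$ bound it, and define $\sigma$ as above. Since $M'$ is not a single triangle, $j$ and $j'$ are wall vertices. If $\sigma$ is one edge, it has apex $c$ by (A1). If it has more, then $j$ and $j'$ are not both on $\partial\Omega$, by (A2), and $jcj'$ is a cut. In both cases $\sigma$ is the fan of $c$.

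Thus $M$ is regular, and every fan with more than one edge contains a joint. The number of bad edges is at most $k_0$ times the largest vertex degree. ∎

### 4.3 Macroelements without Spurious Modes

For a set $I$ of interior vertices of $\mathcal T$, let $\omega(I)$ be the set of triangles with a vertex in $I$.

**Proposition 1.** *There is $R_2=R_2(\Omega,\varrho,r)$ such that the following holds for sufficiently small $h$. For each $T\in\mathcal T$ there is a set $I_T$ of interior vertices within distance $R_2$ of $T$, with $T\in\omega(I_T)$. Given any positions of the vertices of $\omega(I_T)$ that belong to $\partial\Omega$, the other vertices can be placed so that*

$$
g_i(\bar q,x)=0\ \text{ for all } i\in I_T\quad\Longrightarrow\quad q\text{ is constant on }\omega(I_T). \tag{3}
$$

*Proof.* **Step 1: two discs.** Put $n_1=(n_0+5)(n_0+1)$. Choose $C_\Omega$ such that an arc in two adjacent sides of $\Omega$ has length at most $C_\Omega$ times the distance between its ends. Let

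$$R_1=\max\{r+3,\ (1+C_\Omega)n_1\}.$$

Since $\Omega$ is Lipschitz, there is a point $o'$ within distance $CR_1$ of $T$ and farther than $n_0R_1$ from $\partial\Omega$. Let $D$ be the disc of Lemma 4 for $(o',R_1)$. It does not meet $\partial\Omega$, and it contains a patch $\omega_r(a)$ in its interior.

Take $o\in T$ and $R=R(\Omega,\varrho,r)$ so large that $T\cup D\subset U(o,R-n_1-1)$. Let $M$ be the disc of Lemma 4 for $(o,R)$. The part of $\partial M$ off $\partial\Omega$ has length at least $cR$. Increasing $R$, we may assume that it contains three good edges that do not touch $\partial\Omega$.

Let $E$ consist of the edges of $\partial M$ that lie in $\partial\Omega$, together with all but three of the good edges that do not touch $\partial\Omega$. By (A2),

$$\text{each fan of $M$ contains at most one edge of $E$.} \tag{4}$$

By Lemma 3, $N_0=M/E$ is a disc with at most $n_0+5$ boundary vertices. If $M$ meets $\partial\Omega$, one of these is the image of $M\cap\partial\Omega$. We call the others *remote*. They are images of paths outside $U(o,R)$. The disc $D$ lies unchanged in the interior of $N_0$.

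**Step 2: a shortest enclosing cycle.** We claim the following.

> (∗) If a cycle $\Gamma$ of $N_0$ has at most $n_1$ vertices and bounds a disc containing $D$, then its vertices that are interior to $N_0$ lie outside $U(o,R-n_1)$.

Lift $\Gamma$ to a cycle of $M$ by reinserting contracted edges. The lift also encloses $D$. If $\Gamma$ had no remote vertex, the lift would consist of at most $n_1$ edges and possibly one arc of $\partial\Omega$. Its length would be at most $(1+C_\Omega)n_1$, which is less than the diameter of $D$. So $\Gamma$ has a remote vertex. Each interior vertex of $N_0$ on $\Gamma$ can be joined along $\Gamma$ to a remote vertex without passing through another boundary vertex. This is a path of at most $n_1$ mesh edges, which proves (∗).

Let $N\subset N_0$ be a disc containing $D$ with the shortest possible boundary. Its boundary has $k$ vertices, where $3\le k\le n_0+5$. By (∗), $\partial N$ does not meet $D$. By minimality, $N$ has no chords. We take $I_T$ to be its set of interior vertices, which is connected.

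By (∗) and (A2), the lift of $\partial N$ misses the connected set $U(o,R-n_1-1)\setminus\partial\Omega$. This set contains $D$ and, by (A2), a vertex of $T$. That vertex therefore belongs to $I_T$, and $T\in\omega(I_T)$. We may take $R_2=n_0R$.

**Step 3: disjoint paths.** Deleting the good edges of $\partial D$ leaves paths with at most $n_0+1$ vertices each, which we call *blocks*. We claim that the annulus between $\partial N$ and $\partial D$ contains $k$ vertex-disjoint paths from $\partial N$ to distinct blocks.

Otherwise, apply Menger's theorem to the graph of the annulus with each block contracted to a vertex. It gives a set of fewer than $k$ vertices and blocks that meets every path from $\partial N$ to $\partial D$. This set contains at most $n_1$ vertices of $N$. In a triangulated annulus, a vertex set that separates the two boundary cycles contains a cycle around the annulus. By (∗), this cycle uses no vertex of $D$. It thus has fewer than $k$ vertices, contrary to the choice of $N$.

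Let $\pi_1,\dots,\pi_k$ be the paths, in cyclic order, each stopped at its first vertex on $\partial D$. Their ends lie in distinct blocks. We can therefore choose a good edge $e_i$ of $\partial D$ between the ends of $\pi_i$ and $\pi_{i+1}$, with indices modulo $k$.

Obtain $D^*$ from $D$ by contracting all boundary edges except $e_1,\dots,e_k$. Obtain $D^{**}$ by contracting all except $e_1,e_2,e_3$. Both are discs, by Lemma 3.

We extend the contraction $D\to D^*$ to a map $\phi:N\to D^*$. Give all vertices of $\pi_i$ the same image as its end. Then repeatedly give an unassigned vertex the image of an assigned neighbor. Preimages of vertices are connected. Every vertex of the sector of the annulus between $\pi_i$ and $\pi_{i+1}$ is mapped to an end of $e_i$, because this holds on the boundary of the sector. Hence $\phi$ is simplicial, collapses all triangles of the annulus, and maps $\partial N$ isomorphically onto $\partial D^*$. It satisfies the hypotheses of Lemma 1(c).

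**Step 4: the rank.** The triangles of $D^{**}$, $D^*$, and $N$ are identified with triangles of $\mathcal T$. Let $L$ be the space of all functions $\bar q$, where $q$ ranges over the nodal functions on $\mathcal T$. By Lemma 1(b), $D^{**}$ is resolved.

Pull a resolving placement of $D^{**}$ back to $D^*$. The edges $e_4,\dots,e_k$ have length zero, so their triangles contribute nothing to the equations. If $\bar q$ satisfies the equations on $D^*$, it is therefore constant on $D^{**}$. In particular, it is constant on the set $\mathcal F$ of triangles of $D$ with no edge on $\partial D$.

Since $D$ is regular, Lemma 2 applies to $\mathcal F$ and the interior vertices of $D$. Thus $q$ is constant on the vertices of $\mathcal F$. Since $e_i$ is good, all the other triangles around its apex belong to $\mathcal F$. They cover the three vertices of the triangle on $e_i$. Hence $\bar q$ is constant on $D^*$, and $D^*$ is resolved. By Lemma 1(c), so is $N$.

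Next, pull a resolving placement of $N$ back to $\omega(I_T)$. This set consists of the triangles of $N$ and the triangles on edges of $E$ with apex in $I_T$. The latter contribute nothing to the equations. The hypothesis of (3) thus makes $\bar q$ constant on $N$. By (4), at most one triangle around each $c\in I_T$ is missing from $N$. So Lemma 2 applies to the triangles of $N$, and these cover all vertices of $\omega(I_T)$. This proves (3) for the pulled-back placement.

In this placement, all vertices belonging to $\partial\Omega$ coincide. After a translation, write it as $(0,z)$, where $z$ lists the other positions. Let $y$ be any prescribed positions of the vertices belonging to $\partial\Omega$. Maximal rank is an open condition, so (3) holds at $(ty,z)$ for small $t>0$. The equations are linear in the placement, so (3) also holds at $(y,z/t)$. ∎

### 4.4 Choice of the Displacements

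*Proof of Theorem 4.* Let $x$ be the given positions and let $\xi$ be a displacement of the interior vertices. For small $\epsilon$, depending on $\varrho$, every displacement with $|\xi_i|\le\epsilon$ gives a quasi-uniform triangulation of $\Omega$.

Let $G_T(\xi)$ be the matrix of the map $q\mapsto(g_i(\bar q,x+\xi))_{i\in I_T}$ on the nodal values in $\omega(I_T)$. Put

$$
F_T(\xi)=\det\big(G_T(\xi)^\top G_T(\xi)+\mathbf 1\mathbf 1^\top\big).
$$

This polynomial is positive exactly when (3) holds. By Proposition 1, it is not identically zero. For almost every $\xi$, all $F_T(\xi)$ are therefore positive, and then $\beta(\mathcal T')>0$.

The polynomials $F_T$ have bounded degree and a bounded number of variables, and each variable occurs in a bounded number of them. Let $\|F\|$ denote the largest modulus of a coefficient of $F$. We claim that $\|F_T\|\ge c>0$ uniformly. There are finitely many combinatorial types of $\omega(I_T)$, with $I_T$ and the vertices on $\partial\Omega$ marked. For each type that occurs, Proposition 1 shows that $F_T$ is nonzero for every base placement $x$, including degenerate ones. Up to translation, the base placements lie in a fixed closed ball. The claim follows by compactness.

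We now fix the scalar coordinates of $\xi$ one at a time. Suppose that the next coordinate $t$ occurs in at most $m$ of the current polynomials, with degree at most $n$. Expand each of these polynomials $F$ in the other remaining variables. Select a coefficient $f(t)$ with $\|f\|=\|F\|$.

Take $mn+1$ equally spaced points in $[-\epsilon/2,\epsilon/2]$. By Lagrange interpolation, there is $c'=c'(m,n,\epsilon)>0$ such that $|f(t)|<c'\|f\|$ holds at no more than $n$ of them. Some point thus satisfies $|f(t)|\ge c'\|f\|$ for all the selected polynomials. Substituting it leaves each norm at least $c'$ times its previous value.

Each $F_T$ undergoes a bounded number of substitutions. At the end, $F_T(\xi)\ge c''>0$ for every $T$. The matrices have bounded size and bounded entries, so their smallest eigenvalues are uniformly positive. Since $G_T\mathbf 1=0$, on the displaced mesh we obtain

$$
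\|\nabla q\|_T^2\le C\sum_{i\in I_T}|g_i|^2,\qquad g_i=g_i(\bar q,x+\xi).
$$

Bounded overlap gives $\|\nabla q\|^2\le C\sum_i|g_i|^2$. Take $\mathbf v=\sum_i g_i\varphi_i$, summed over the interior vertices. By (2),

$$
(\operatorname{div}\mathbf v,q)=\sum_i|g_i|^2,\qquad |\mathbf v|_1^2\le C\sum_i|g_i|^2 .
$$

In the original units, this says that $\|q\|_*\ge c|q|_h$. The bound $\beta(\mathcal T')\ge\beta_0$ now follows from (1).

Finally, a set $I_T$ can be found by trying all subsets of a neighborhood of bounded size. By the end of the proof of Proposition 1, it is enough to test whether $F_T$ is a nonzero polynomial when the vertices on $\partial\Omega$ are placed at the origin. Each search and each substitution takes a bounded number of operations, so the total cost is linear. ∎

## 5 Conclusions

Whether the unstabilized $\mathbb P_1$–$\mathbb P_1$ pair is inf-sup stable depends on the mesh. It is uniformly stable on three-point refinements of shape-regular meshes in every dimension. For fine quasi-uniform planar meshes satisfying (A1) and (A2), it can be made uniformly stable by small displacements exactly when the patches with a transversal have bounded size. In both cases the block diagonal and fixed-stress preconditioners of [1] are robust with no stabilization. Since $\beta(\mathcal T)$ is the Stokes inf-sup constant, the stability results apply equally to the Stokes equations.

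The constant in Theorem 4 comes from a compactness argument and may be very small, and we report no numerical experiments. Inf-sup stability also does not imply monotonicity of the pressure, which is the other purpose of the stabilization in [16, 18]. It remains open to find explicit constants, to remove (A1), and to classify the tetrahedral connectivities that can be made stable.
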